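# Few Convex Subproblems Force a Low Rank Complementary Convex Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** A problem whose nonconvexity is confined to a Lipschitz concave function of $k$ bounded variables can be solved within $\varepsilon$ through $O(\varepsilon^{-k/2})$ convex subproblems. We prove converses in which the dimension of the space plays no role. Let $f$ be continuous and weakly convex on a closed bounded convex subset of $R^n$ or of a Hilbert space. Suppose that for each $\varepsilon\in(0,1]$ it is within $\varepsilon$ of a minimum of at most $A\varepsilon^{-s}$ convex functions. Then for every integer $k>16s$ one has exactly $f(x)=\min\{g(x,t)-M|t|^2: t\in[0,1]^k\}$ with $g$ convex. After normalization, $M$ is polynomial in $A$ and independent of $n$. For concave $f$ with Lipschitz gradient the threshold drops to $4s$, and it suffices that some adaptive randomized method estimate the minimum of $f$ plus an arbitrary convex function with $A\varepsilon^{-s}$ convex subproblems. For $s>1/2$ neither threshold can be lowered. For merely Lipschitz $f$ the converse fails in this form, but holds with a Hölder continuous concave term.

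**Key words.** Complementary convex structure, rank of nonconvexity, convex decomposition, oracle complexity, global optimization.

## 1. Introduction

Tuy [1] asked what structure makes a global optimization problem tractable. He proposed a sufficient condition: the nonconvexity should be a complementary convex structure that can be moved into a space of small dimension. The problem then reduces to a family of convex subproblems with few parameters. This idea led to the theory of low rank nonconvex problems [2] and to approximation schemes for them [3–5].

It is natural to ask whether the condition is also necessary. If a problem can be solved through few convex subproblems, must there be a low rank structure behind it?

EXAMPLE 1. Let $f(x)=\psi(f_1(x),\dots,f_k(x))$, where the $f_i$ are bounded continuous convex functions and $\psi:R^k\to R$ is concave and nondecreasing. This is the typical situation of [1]. Replacing $\psi$ by $O(\varepsilon^{-k/2})$ supporting affine functions approximates $f$ within $\varepsilon$ by a minimum of as many convex functions. One list of subproblems then serves for every convex feasible set.

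EXAMPLE 2. Let $s>1/2$ and $a_+=\max\{a,0\}$. On the simplex $\{x\in R^n: x\ge0,\ \sum x_i\le1\}$ consider

$$f(x)=-\sum_i (x_i-1+\sigma_i)_+^2,\qquad \sigma_i=\tfrac12\, i^{-1/(2s)}. \tag{1}$$

The gradients of this concave function affinely span $R^n$, so no linear change of variables reduces its dimension. Nevertheless $O(\varepsilon^{-s})$ subproblems suffice, uniformly in $n$ (Section 4).

We shall show that, once auxiliary variables are allowed, the second situation is an instance of the first. Consider representations

$$f(x)=\min\{g(x,t)-M|t|^2:\ t\in[0,1]^k\},\qquad g \text{ convex}. \tag{2}$$

Our main results are as follows, for continuous functions on closed bounded convex sets.

(a) If $f$ is weakly convex and is within $\varepsilon$ of a minimum of $O(\varepsilon^{-s})$ convex functions for every $\varepsilon$, then (2) holds for every $k>16s$ (Theorem 1). No relation is assumed between the approximations used for different $\varepsilon$.

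(b) If $f$ is concave with Lipschitz gradient on the whole space, and some adaptive randomized method handles all problems "$f$ plus convex" with $O(\varepsilon^{-s})$ convex subproblems, then (2) holds for every $k>4s$ (Theorem 2).

(c) For every $s>1/2$, statement (a) fails for $k<16s$ and statement (b) fails for $k<4s$ (Theorem 3).

These results hold in Hilbert space. In $R^n$ their content is that neither $k$ nor $M$ depends on $n$.

Several authors have studied the representation of nonconvex problems. By a theorem of Thach, reproved in the appendix of [1], any closed subset of $R^n$ is a projection of a complementary convex set. There the removed convex set involves all the variables. Degrees of nonconvexity defined by linear subspaces are studied in [2, 6]. The sets representable by polyhedral reverse convex constraints are characterized in [7], and those representable by convex constraints with integer variables are studied in [8]. The schemes in [3–5] pass from structure to few subproblems. I know of no earlier result that bounds the number of nonconvex variables of an exact representation by the exponent of an approximation scheme. Borrowed tools are credited where they are used.

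Section 2 gives the definitions and a criterion for (2). Section 3 constructs the representations. Section 4 proves that the thresholds are sharp and examines the hypotheses. Section 5 contains applications.

## 2. Convex Decompositions and Nonconvex Variables

Throughout, $X$ is a nonempty closed bounded convex subset of a real Hilbert space $H$, and $f:X\to R$ is continuous. Convex functions are understood to be lower semicontinuous, with values in $R\cup\{+\infty\}$. A *majorant* is a convex function $q\ge f$ on $X$.

We call $f$ *weakly convex* if $f+L|x|^2$ is convex for some $L$. Every function with Lipschitz gradient has this property. By scaling $x$ and $f$ we can arrange that $\operatorname{diam}X\le1$ and $L=1$. We then call $f$ *normalized*.

DEFINITION 1. An *$\varepsilon$-decomposition* of $f$ is a list of majorants $q_1,\dots,q_N$, called *pieces*, with $\min_i q_i\le f+\varepsilon$ on $X$. The least possible $N$ is denoted by $N(f,\varepsilon)$.

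For any convex $\varphi$, the $N$ convex programs $\min(\varphi+q_i)$ determine $\inf(f+\varphi)$ within $\varepsilon$. Convex constraints are included by letting $\varphi$ take the value $+\infty$.

DEFINITION 2. A *representation of $f$ with $k$ nonconvex variables* is an identity

$$f(x)=\min\{g(x,t)+\psi(t):\ t\in T\}\qquad(x\in X), \tag{3}$$

where $T\subset R^k$ is compact and convex, $g$ is convex on $X\times T$, and $\psi:R^k\to R$ is concave. The least such $k$ is denoted by $\nu(f)$, with $\nu(f)=\infty$ if there is none. A representation of the form (2) is called *normal, with coefficient $M$*.

REMARK 1. Under (3), minimizing $f$ over a closed convex set $G\subset X$ means minimizing $v+\psi(t)$ subject to the convex constraints $x\in G$, $t\in T$, $g(x,t)\le v$. In the terminology of [1] this problem has rank at most $k+1$.

The following criterion turns the search for a representation into an embedding problem.

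PROPOSITION 1. *(i) If $f$ has a representation with $k$ nonconvex variables, there are a number $R_0$, a map $\tau:X\to[0,R_0]^k$ and majorants $h_x$ $(x\in X)$ such that*

$$h_x(z)\le f(z)+|\tau(x)-\tau(z)|^2\qquad\text{for all }x,z\in X. \tag{4}$$

*For a normal representation one can take $R_0=\sqrt M$.*

*(ii) Conversely, if such $\tau$ and $h_x$ exist, then $f$ has a normal representation with $k$ nonconvex variables and coefficient $4R_0^2$.*

*Proof.* (i) Let $t_x$ attain the minimum in (3), and let $p_x$ be a subgradient of $-\psi$ at $t_x$. Both are bounded in $x$. The function

$$h_x(z)=\min_{t\in T}\{g(z,t)+\psi(t_x)-\langle p_x,t-t_x\rangle\}$$

is a majorant. Taking $t=t_z$ gives

$$h_x(z)-f(z)\le\psi(t_x)-\psi(t_z)-\langle p_x,t_z-t_x\rangle\le\langle p_z-p_x,t_z-t_x\rangle .$$

Since $\langle a,b\rangle\le|a+b|^2/4$, a translate of $\tau(x)=(t_x+p_x)/2$ satisfies (4). This is Minty's parametrization [9]. In the normal case the middle expression equals $M|t_z-t_x|^2$, and we take $\tau(x)=\sqrt M\,t_x$.

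(ii) We adapt the formula in the appendix of [1]. Let $T=[0,R_0]^k$, let $d(y)$ be the distance from $y$ to $\tau(X)$, and put

$$g(z,t)=4|t|^2+\sup_{x\in X,\ y\in T}\{h_x(z)-2|y-\tau(x)|^2+2d(y)^2-4|t-y|^2\}.$$

Since $4|t|^2-4|t-y|^2$ is affine in $t$, the function $g$ is convex. Taking $y=t$ and then the supremum over $x$ shows that $g(z,t)-4|t|^2\ge f(z)$ for all $t\in T$.

For $t=\tau(z)$ we have $d(y)\le|t-y|$, and (4) gives

$$h_x(z)\le f(z)+2|y-\tau(x)|^2+2|t-y|^2.$$

Hence $g(z,t)-4|t|^2\le f(z)$ for this $t$. It remains to rescale $T$ to the unit cube. ∎

CONSEQUENCE. Suppose (4) holds. Divide $[0,R_0]^k$ into cubes of diameter at most $\sqrt\varepsilon$, and keep one $h_x$ for each cube meeting $\tau(X)$. This gives

$$N(f,\varepsilon)\le\big(1+R_0\sqrt{k/\varepsilon}\,\big)^k, \tag{5}$$

the exponent known from [3, 10]. Furthermore, $h_x(x)=f(x)$, so the convexity of $h_x$ gives

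$$f((1-\lambda)x+\lambda z)-(1-\lambda)f(x)-\lambda f(z)\le\lambda|\tau(x)-\tau(z)|^2\qquad(0\le\lambda\le1). \tag{6}$$

All our lower bounds on $\nu(f)$ will come from (6).

## 3. How to Recover the Structure from the Subproblems

To apply Proposition 1 we need majorants that touch $f$ exactly, whereas decompositions supply only approximate ones. The next proposition merges a sequence of unrelated pieces into a single majorant.

PROPOSITION 2. *Let $f$ be normalized weakly convex, let $1=\varepsilon_0\ge\varepsilon_1\ge\dots>0$, and let $q_0,q_1,\dots$ be a finite or infinite sequence of majorants. There is a majorant $h$ such that, for all $j$ and all $z\in X$,*

$$q_i(z)\le f(z)+\varepsilon_i\ \ (i=0,\dots,j)\quad\Longrightarrow\quad h(z)\le f(z)+2\sqrt{\varepsilon_j}. \tag{7}$$

*Proof.* Put $w_j=\max_{i\le j}(q_i-\varepsilon_i)$. These convex functions increase with $j$, and $f\le w_j+\varepsilon_j$. Let $E_j$ be the epigraph of $w_j+2\sqrt{\varepsilon_j}$, so that $E_j\subset\operatorname{epi}f$. Define $h$ as the function whose epigraph is the closed convex hull of all the $E_j$. The hypothesis of (7) says that $w_j(z)\le f(z)$, so (7) holds.

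It remains to prove $h\ge f$. Since $\operatorname{epi}f$ is closed, it suffices to show, for each $J$ and by downward induction on $j$, that

$$\operatorname{conv}(E_j\cup\dots\cup E_J)\subset\operatorname{epi}f .$$

The case $j=J$ is clear. Let $j<J$, $\eta=\sqrt{\varepsilon_j}$ and $E=\operatorname{conv}(E_{j+1}\cup\dots\cup E_J)$. We may assume that $E$ and $E_j$ are nonempty. A point of their convex hull has the form

$$(1-\lambda)(y,a)+\lambda(z,b+2\eta),\qquad (y,a)\in E,\quad b\ge w_j(z).$$

By induction $f(y)\le a$. Also $w_j(y)\le a$, because $E\subset\operatorname{epi}w_j$. Consider

$$u(\theta)=f((1-\theta)y+\theta z)-(1-\theta)a-\theta b\qquad(0\le\theta\le1).$$

We have $u(0)\le0$. From $f\le w_j+\eta^2$ and the convexity of $w_j$ we get $u\le\eta^2$ on $[0,1]$. Finally, $u(\theta)+\theta^2$ is convex because $f$ is normalized.

If $\lambda\le\eta$, convexity on $[0,\eta]$ gives $u(\lambda)\le(\lambda/\eta)\,2\eta^2$. If $\lambda\ge\eta$, then $u(\lambda)\le\eta^2\le\lambda\eta$. In both cases $u(\lambda)\le2\lambda\eta$, so the point lies in $\operatorname{epi}f$. ∎

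Next we record a sequence of choices in $k$ real numbers.

PROPOSITION 3. *Let $k,N_1,N_2,\dots$ be positive integers and $\ell_j=\prod_{i\le j}(4N_i^{1/k})^{-1}$. There is a map $\gamma:\prod_{j}\{1,\dots,N_j\}\to[0,1]^k$ such that two sequences differing in one of the first $j$ places have images at distance at least $\ell_j$.*

*Proof.* Put $\ell_0=1$ and $m=\lceil N_j^{1/k}\rceil$. Since $2m\ell_j\le\ell_{j-1}$, a cube of side $\ell_{j-1}$ contains $m^k\ge N_j$ closed cubes of side $\ell_j$ at mutual distance at least $\ell_j$. Starting from $[0,1]^k$, each sequence therefore selects nested cubes. Map it to their common point. ∎

THEOREM 1. *Let $f$ be normalized weakly convex. Suppose that $N(f,\varepsilon)\le A\varepsilon^{-s}$ for $0<\varepsilon\le1$, where $A\ge1$ and $s>0$. Then for every integer $k>16s$, $f$ has a normal representation with $k$ nonconvex variables and coefficient at most $(4A)^{c}$, where $c$ depends only on $s$ and $k$.*

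*Proof.* Put $a=4A$, $\varepsilon_0=1$ and $\varepsilon_j=a^{-2^j}$ for $j\ge1$. Fix $x^0\in X$. The function $q_0=f+|\cdot-x^0|^2$ is a majorant with $q_0\le f+\varepsilon_0$.

For each $j\ge1$ fix an $\varepsilon_j$-decomposition with $N_j\le Aa^{s2^j}$ pieces. Give each $x\in X$ as its *$j$th label* the index of a piece of this decomposition whose value at $x$ is at most $f(x)+\varepsilon_j$. Apply Proposition 2 to $q_0$ followed by the pieces named by the labels of $x$, and call the resulting majorant $h_x$. Let $\gamma_x$ be the image of the label sequence of $x$ under Proposition 3.

If $x$ and $z$ have the same labels, then (7) gives $h_x(z)\le f(z)$. Otherwise let their labels first differ in place $j+1$, where $j\ge0$. Then

$$h_x(z)-f(z)\le2\sqrt{\varepsilon_j}\le a^{1-2^j/2}.$$

Since $4N_i^{1/k}\le a^{1+s2^i/k}$, we also have

$$|\gamma_x-\gamma_z|\ge\ell_{j+1}\ge a^{-(j+1)-4s2^j/k}. \tag{8}$$

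Thus in all cases $h_x(z)-f(z)\le a^{c_0}|\gamma_x-\gamma_z|^2$, where

$$c_0=\max_{j\ge0}\Big\{2j+3-2^j\Big(\frac12-\frac{8s}{k}\Big)\Big\}.$$

This number is finite because $k>16s$. Proposition 1(ii), with $\tau(x)=a^{c_0/2}\gamma_x$, gives the coefficient $4a^{c_0}\le a^{c_0+1}$. ∎

Together with (5), this answers the question of the Introduction for weakly convex functions and fixed lists of subproblems.

CONSEQUENCE. *For a sequence of normalized weakly convex functions $f_n$, the following are equivalent:*

*(i) $N(f_n,\varepsilon)$ is bounded by a polynomial in $n$ and $1/\varepsilon$;*

*(ii) for some fixed $k$, every $f_n$ has a normal representation with $k$ nonconvex variables and a coefficient bounded by a polynomial in $n$.*

REMARK 2. Theorem 1 asserts the existence of a structure, not a faster algorithm. At finite accuracy, however, the structure is explicit. Keep only the first $J$ labels, so that there are at most $\varepsilon_J^{-1-2s}$ label strings $\omega$. Let $h_\omega$ be the majorant given by Proposition 2. It is formed from $J+1=O(\log\log(1/\varepsilon_J))$ pieces by maxima and one closed convex hull. Let $\tau_\omega$ be $a^{c_0/2}$ times the image under $\gamma$ of some infinite extension of $\omega$, and put

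$$g(x,t)=\max_\omega\{h_\omega(x)+2\langle\tau_\omega,t\rangle-|\tau_\omega|^2\},\qquad \psi(t)=\min_\omega\{|\tau_\omega|^2-2\langle\tau_\omega,t\rangle\}.$$

Then $g+\psi\ge f$. If $\omega$ is the string of $x$, the value of $g+\psi$ at $(x,\tau_\omega)$ is at most $f(x)+2\sqrt{\varepsilon_J}$. The range of $t$ and the Lipschitz constant of $\psi$ are bounded independently of $J$.

So far the subproblems have been fixed in advance. Polyhedral annexation [1] chooses them adaptively. For concave $f$ we can allow every such method.

DEFINITION 3. A *method for $f$* has oracle access to an unknown convex function $\varphi\not\equiv+\infty$ on $X$. In one *query* it names a convex function $q$. It receives the minimum of $\varphi+q$ over $X$ and, if this is finite, a minimizer chosen by the oracle. We denote by $Q(f,\varepsilon)$ the least number of queries with which some randomized method, for every $\varphi$ and every such oracle, outputs $\inf(f+\varphi)$ within $\varepsilon$ with probability at least $2/3$.

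Clearly $Q\le N$. The next proposition uses a hidden perturbation argument of the kind found in [11].

PROPOSITION 4. *Let $f$ be concave on $H$ with 1-Lipschitz gradient. If $\nabla f(X)$ contains $m$ points at mutual distance at least $\rho>0$, then $m\le3\,Q(f,\rho^2/24)$.*

*Proof.* Let $\varepsilon=\rho^2/24$ and $\varphi_0=-f$. Let the given gradients be attained at $x^1,\dots,x^m\in X$. Let $\varphi_i$ be the closed convex envelope on $X$ of the function obtained from $\varphi_0$ by lowering its value at $x^i$ by $3\varepsilon$. Then $\inf(f+\varphi_0)=0$, whereas $\inf(f+\varphi_i)\le-3\varepsilon$.

For a query $q\not\equiv+\infty$, fix a minimizer $x^*$ of $\varphi_0+q$. Let $l$ be the tangent affine function of $\varphi_0$ at $x^*$. By first order optimality, $x^*$ also minimizes $l+q$. The standard inequality [12, Theorem 18.15] gives

$$\varphi_0(x^i)-l(x^i)\ge\tfrac12|\nabla f(x^i)-\nabla f(x^*)|^2 .$$

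The right side is at least $\rho^2/8=3\varepsilon$ for all $i$ with at most one exception. For every nonexceptional $i$ we have $l\le\varphi_i\le\varphi_0$. The answer for $\varphi_0$ is then also valid for $\varphi_i$, and we let the oracle for $\varphi_i$ give it.

Run a method with $Q$ queries on $\varphi_0$. Some index $i$ has probability at most $Q/m$ of ever being exceptional. On $\varphi_i$ the method therefore outputs a number in $[-\varepsilon,\varepsilon]$, which is wrong, with probability at least $2/3-Q/m$. Hence $Q/m\ge1/3$. ∎

THEOREM 2. *Let $f$ be concave on $H$ with 1-Lipschitz gradient, and let $\operatorname{diam}X\le1$. Suppose that $Q(f,\varepsilon)\le A\varepsilon^{-s}$ for $0<\varepsilon\le1$, where $A\ge1$ and $s>0$. Then for every integer $k>4s$, $f$ has on $X$ a normal representation with $k$ nonconvex variables and coefficient at most $cA^c$, where $c$ depends only on $s$ and $k$.*

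*Proof.* The tangent affine function $h_x$ of $f$ at $x$ is a majorant, and

$$h_x(z)-f(z)\le\langle\nabla f(x)-\nabla f(z),z-x\rangle\le|\nabla f(x)-\nabla f(z)|.$$

By Proposition 1 it suffices to map $P=\nabla f(X)$ into a cube of $R^k$ so that squared distances of images dominate the original distances. Maps of this kind are known in dimension theory (see [13]). We construct one in order to control the constant.

For $j\ge0$ let $P_j$ be a maximal $2^{-j}$-separated subset of $P$. By Proposition 4, $|P_j|\le A_14^{sj}$ with $A_1=3\cdot24^sA$. Give each point of $P_{j+1}$ a parent in $P_j$ at distance at most $2^{-j}$. Number the points of $P_0,P_1,\dots$ in turn, each set from $0$, so that the parent maps are nondecreasing.

Let $p\in P$. Starting from a point of $P_n$ within $2^{-n}$ of $p$ and following parents, we obtain a chain whose term in $P_j$ is within $2^{1-j}$ of $p$. By König's lemma there is an infinite chain with this property. Fix one, and let $n_j(p)$ be the number of its term in $P_j$. Choose $d$ with $2s<d<k/2$ and put

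$$u(p)=\sum_{j\ge0}2^{-dj}n_j(p)\in[0,U),\qquad U=\frac{A_1}{1-2^{2s-d}} .$$

For $p\ne p'$, all nonzero differences $n_j(p)-n_j(p')$ have the same sign. The difference is nonzero whenever $2^{2-j}<|p-p'|$. Since $|p-p'|\le1$, the least such $j$ gives

$$|u(p)-u(p')|\ge(|p-p'|/8)^d. \tag{9}$$

Cut a binary expansion of $u(p)/U$ into blocks $\beta_1,\beta_2,\ldots\in\{0,1\}^k$. With $\mu=2^{-k/(2d)}<1/2$, put $\Phi(p)=\sum_{n\ge1}\mu^n\beta_n\in[0,1]^k$. If the blocks of $p$ and $p'$ first differ in place $n$, then

$$|u(p)-u(p')|\le U\mu^{2d(n-1)},\qquad|\Phi(p)-\Phi(p')|\ge c_1\mu^{n-1},$$

where $c_1=\mu(1-2\mu)/(1-\mu)$. Together with (9), this yields

$$|p-p'|\le R_0^2\,|\Phi(p)-\Phi(p')|^2,\qquad R_0^2=8U^{1/d}/c_1^2 .$$

So (4) holds with $\tau(x)=R_0\Phi(\nabla f(x))$. ∎

## 4. Sharpness and Other Issues

By (5), $k$ nonconvex variables give the exponent $s=k/2$. One might therefore hope to replace both $16s$ and $4s$ by $2s$. In fact neither can be lowered.

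THEOREM 3. *Let $s>1/2$ and $X=\{x\in\ell_2:\ x\ge0,\ \sum x_i\le1\}$.*

*(i) There is a Lipschitz function $f$ on $X$ such that $f$ and $-f$ are weakly convex, $N(f,\varepsilon)=O(\varepsilon^{-s})$, and $\nu(f)\ge16s$.*

*(ii) There is a concave function $f$ on $\ell_2$ with Lipschitz gradient such that, on $X$, $N(f,\varepsilon)=O(\varepsilon^{-s})$ and $\nu(f)\ge4s$.*

### (I) THE THRESHOLD $16s$

We first build a weighted graph which has small colourings at every scale, but whose colourings at different scales are unrelated. We then turn it into a function.

*Step 1: the graph.* For positive integers $J$ and $B$ put $b=4^{-B}$ and

$$V_{J,B}=\prod_{j=1}^J\{1,\dots,n_j\},\qquad n_j=\lceil b^{-2sj}\rceil .$$

Call $v,w\in V_{J,B}$ *adjacent* if $v_J\ne w_J$. Give such a pair the weight $\sigma_{vw}=b^{m+1}$, where $m$ is the largest index with $v_m=w_m$, and $m=0$ if there is none. Let $V$ be the disjoint union of these graphs. It is countable, and all weights are at most $1/4$.

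(A) *For $0<\rho\le1$, the set $V$ splits into at most $2\rho^{-2s}$ classes, none of which contains a pair of weight greater than $\rho$.*

Indeed, in $V_{J,B}$ take the largest $j\in\{0,\dots,J\}$ with $b^j\ge\rho$. Classify the vertices by their $j$th coordinate, using one class if $j=0$. If $j=J$, no class contains an adjacent pair. Otherwise the weights inside a class are at most $b^{j+1}<\rho$. The same class names can be used in all the sets $V_{J,B}$.

(B) *If $\tau:V\to[0,R_0]^k$ satisfies $|\tau(v)-\tau(w)|^2\ge\sigma_{vw}/64$ for all adjacent pairs, then $k\ge16s$.*

Clearly $k\ge1$. Fix $J$ and $B$. For $j=1,\dots,J$ partition $R^k$ into half-open grid cubes of side $2^{-Bj}/(9\sqrt k)$, called *$j$-cells*. These partitions are nested. At most $Cb^{-kj/2}$ of the $j$-cells meet $[0,R_0]^k$, where $C$ depends only on $k$ and $R_0$.

Two vertices of $V_{J,B}$ mapped into one $j$-cell are either nonadjacent or have weight less than $b^j$. In both cases they agree in some coordinate $i\ge j$. Choose a representative vertex in each occupied cell. For each $v$, let $i_j(v)\in\{j,\dots,J\}$ be a coordinate in which $v$ agrees with the representative of its $j$-cell.

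Some pattern $(i_1,\dots,i_J)$ is shared by at least a fraction $J^{-J}$ of the vertices. Let $I_j$ be the set $\{i_1,\dots,i_j\}$. For a vertex with this pattern, its $j$-cell determines its coarser cells, and hence all its coordinates with index in $I_j$. Counting these vertices gives

$$J^{-J}\le Cb^{-kj/2}\prod_{i\in I_j}n_i^{-1}\le C\,b^{\,2s\sum_{i\in I_j}i\,-\,kj/2}.$$

For fixed $J$, one pattern occurs in this way for infinitely many $B$. Letting $b\to0$ along them, we obtain

$$\sum_{i\in I_j}i\le\frac{k}{4s}\,j\qquad(j=1,\dots,J).$$

Since $J$ is arbitrary, the Lemma in the Appendix gives $k/(4s)\ge4$. This proves (B).

*Step 2: the function.* Index the coordinates of $\ell_2$ by $V$, and write $\xi_v=1-x_v$. For ordered adjacent pairs put

$$y_{vw}(x)=x_w-\frac{\xi_v}{2}-\frac{\xi_v^2}{\sigma_{vw}},\qquad f(x)=\sum_{(v,w)}\big(y_{vw}(x)\big)_+^2 . \tag{10}$$

On $X$ we have $x_w\le\xi_v$, so with $\sigma=\sigma_{vw}$,

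$$y_{vw}\le\frac{\xi_v}{\sigma}\Big(\frac\sigma2-\xi_v\Big)\le\frac{\sigma}{16}. \tag{11}$$

If $y_{vw}(x)>0$, then $\xi_v<\sigma/2\le1/8$ and $x_w>\xi_v/2$. These conditions determine $v$ and $w$. Thus at most one term of (10) is positive at any point of $X$.

Where $y_{vw}>0$ we have $|\nabla y_{vw}|^2\le13/4$. Hence each term is 1-Lipschitz on $X$, and so is $f$, which is their supremum. Along a unit speed segment in $X$ each term is continuously differentiable. Its second derivative lies in $[-1/4,\,13/2]$ on the interval where the term is positive, and the term vanishes elsewhere. These intervals are disjoint, so both $f$ and $-f$ are weakly convex.

The function $f$ vanishes at the unit vectors $e_v$. For an adjacent pair and $\lambda=\sigma_{vw}/4$, it equals $\sigma_{vw}^2/256$ at $(1-\lambda)e_v+\lambda e_w$. By (6), any representation yields a bounded map with $|\tau(e_v)-\tau(e_w)|^2\ge\sigma_{vw}/64$. By (B), $\nu(f)\ge16s$.

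*Step 3: the decomposition.* Let $\theta=\sqrt\varepsilon\le1/2$. The majorant $\sup_v(2x_v-1)_+$ is exact at every point whose coordinates are all at most $1/2$. To cover the other points, take any $\rho\in\{\theta,2\theta,\dots\}$ with $\rho\le1$, and any class $W$ given by (A) for this $\rho$. Let $q_{\rho,W}$ be the supremum of the following convex functions:

1. $(2x_v-1)_+$, for $v\notin W$;
2. $(\rho/2-\xi_v)_+^2$, for $v\in V$;
3. $\big(x_w-\xi_v/2-(2\rho\xi_v-\rho^2)/\sigma_{vw}\big)_+^2$, for $v\in W$ and $\sigma_{vw}>\rho$.

This is a majorant. A positive term of (10) is dominated by family 1 if $v\notin W$. It is dominated by family 2 if $\sigma_{vw}\le\rho$, by (11). In the remaining case it is dominated by family 3, since $\xi_v^2\ge2\rho\xi_v-\rho^2$.

Now let $x\in X$ have $x_v>1/2$. Choose $\rho$ with $\rho-\theta\le\xi_v<\rho$, and the class $W$ containing $v$. Family 1 vanishes at $x$. Family 2 vanishes if $\rho\ge2\theta$, and is at most $\varepsilon/4$ if $\rho=\theta$.

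In family 3, consider first a pair $(v',w)$ with $v'\in W$, $v'\ne v$. By (A), $w\ne v$. Hence $\xi_{v'}\ge x_v+x_w>\max\{1/2,\,2x_w\}$, and the term vanishes. For a pair $(v,w)$ the term is $(y_{vw}+\delta)_+^2$, where

$$\delta=(\xi_v-\rho)^2/\sigma_{vw}\le\varepsilon/\sigma_{vw}\le\theta.$$

By (11) it is at most $f(x)+\varepsilon/8+\varepsilon$. Consequently

$$N(f,2\varepsilon)\le1+\sum_{m\ge1}2(m\theta)^{-2s}=O(\varepsilon^{-s}),$$

because $2s>1$. This proves Theorem 3(i). ∎

### (II) THE THRESHOLD $4s$

Take the function (1) on $\ell_2$. It is concave with 2-Lipschitz gradient, and at most one term is nonzero at any point of $X$.

Let $\theta=\sqrt\varepsilon$. As pieces take the zero function and the affine functions

$$\rho^2-2\rho(x_i-1+\sigma_i),\qquad\rho\in\{\theta,2\theta,\dots\},\quad\rho\le\sigma_i .$$

These are majorants. If $y=x_i-1+\sigma_i>0$, the choice $\rho=\theta\lfloor y/\theta\rfloor$ has error $(y-\rho)^2\le\varepsilon$, the value $\rho=0$ corresponding to the zero function. The number of pieces is at most $1+\sum_m(2m\theta)^{-2s}=O(\varepsilon^{-s})$.

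For $i\ne j$ we have $f(e_i)=-\sigma_i^2$, $f(e_j)\le0$ and $f((1-\sigma_i)e_i+\sigma_ie_j)=0$. So (6) gives $|\tau(e_i)-\tau(e_j)|^2\ge\sigma_i/2$. The points $\tau(e_1),\dots,\tau(e_n)$ are thus $\frac12n^{-1/(4s)}$-separated in a fixed cube of $R^k$. It follows that $n=O(n^{k/(4s)})$, so $k\ge4s$. This proves Theorem 3(ii). ∎

REMARK 3. Restricting either function to finitely many coordinates preserves the bounds on $N$ and on the curvature. Both lower bound proofs use only finite sets of coordinates and a common value of $R_0$. So the thresholds are sharp in $R^n$ too: below them, no coefficient independent of $n$ is possible. The boundary cases $k=16s$ and $k=4s$ are not decided here.

### (III) FUNCTIONS THAT ARE ONLY LIPSCHITZ

Weak convexity cannot be omitted from Theorem 1. On the set $X$ of Theorem 3 let

$$f(x)=-\sup_{i\ge1}(x_i-1+2^{-i})_+ .$$

Then $N(f,\varepsilon)=O(\log(1/\varepsilon))$. However, (6) with small $\lambda$ gives $|\tau(e_i)-\tau(e_j)|^2\ge1/2$ for all $i\ne j$. Hence $\nu(f)=\infty$.

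A converse survives if the concave term may have infinite slope on the boundary of its domain. Let $T_0=\{(t,w)\in R^2: t^2\le w\le t\}$.

THEOREM 4. *For a Lipschitz function $f$ on $X$, the number $N(f,\varepsilon)$ is bounded by a polynomial in $1/\varepsilon$ if and only if there are $M>0$, $\alpha\in(0,1]$ and a convex $g$ such that*

$$f(x)=\min\{g(x,t,w)+M(w-t^2)^\alpha:\ (t,w)\in T_0\}. \tag{12}$$

*Proof.* Assume (12). For $u>0$ and any $y$, the affine function

$$M\big[(1-\alpha)u^\alpha+\alpha u^{\alpha-1}(w-2yt+y^2)\big]$$

dominates $M(w-t^2)^\alpha$ on $T_0$. Let $0<\delta\le1$. Given $(t,w)$, choose multiples $y$ and $u>0$ of $\delta$ with $|y-t|\le\delta$ and $0\le u-(w-2yt+y^2)\le\delta$. The excess is then at most $M(2\delta)^\alpha$. Substituting these $O(\delta^{-2})$ affine functions into (12) gives a decomposition with that error.

Conversely, scale so that $f$ is 1-Lipschitz and $\operatorname{diam}X\le1$, and let $N(f,\varepsilon)\le A\varepsilon^{-s}$ for $\varepsilon\le1$. Define $a$, $\varepsilon_j$, the labels and $\gamma_x$ as in Theorem 1, but with $k=1$. By (8), $\ell_j\ge\varepsilon_j^{1+2s}$.

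Consider a finite convex combination of points $z_i$ with weights $\lambda_i$. Let $D$ be the variance of the numbers $\gamma_{z_i}$ under these weights, and let

$$\Delta=f\Big(\sum\lambda_iz_i\Big)-\sum\lambda_if(z_i)\le1 .$$

The points with $\gamma_{z_i}$ at distance less than $\ell_j/2$ from the mean share their $j$th label. The others have total weight $\pi\le4D/\ell_j^2$. Replacing each of the latter by one of the former changes $\Delta$ by at most $2\pi$, and afterwards $\Delta\le\varepsilon_j$. Thus

$$\Delta\le\varepsilon_j+8D\,\varepsilon_j^{-2-4s}\qquad(j\ge1),$$

and this also holds trivially if $\pi=1$.

Put $\alpha=1/(6+8s)$. If $0<D^{2\alpha}\le\varepsilon_1$, take the largest $j$ with $\varepsilon_j\ge D^{2\alpha}$. Then $\varepsilon_j\le D^\alpha$, and so $\Delta\le9D^\alpha$. If $D^{2\alpha}>\varepsilon_1$, then $\Delta\le1\le aD^\alpha$. If $D=0$, then $\Delta\le0$. Hence always $\Delta\le MD^\alpha$ with $M=\max\{9,a\}$.

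Let the epigraph of $g$ be the closed convex hull of the points $(z,\gamma_z,\gamma_z^2,v)$ with $v\ge f(z)$. For a convex combination of such points, $w-t^2=D$. By continuity, $g(x,t,w)+M(w-t^2)^\alpha\ge f(x)$ everywhere. Equality holds at $(t,w)=(\gamma_x,\gamma_x^2)$. ∎

### (IV) ADAPTIVITY

If $f$ is concave and Lipschitz on $H$, a deterministic method with $m\ge1$ queries and error $\varepsilon$ gives $N(f,2\varepsilon)\le m$. So Theorem 4 covers such methods as well.

To see this, run the method on $\varphi=-f$. By the sum rule for subgradients, each returned point $x^*$ minimizes $l+q$ for some affine minorant $l$ of $\varphi$ that is exact at $x^*$. Let $\varphi'$ be the maximum of these minorants, or any affine minorant if no point is returned. The same answers are valid for $\varphi'$, so $\inf(f+\varphi')\ge-2\varepsilon$. The functions $-l$ therefore form a $2\varepsilon$-decomposition.

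Without concavity, $N$ cannot be replaced by $Q$ in Theorem 1. Take (10) for the countably infinite complete graph with all weights $1/4$. By (6), $\nu(f)=\infty$. Yet $Q(f,\varepsilon)=O(\varepsilon^{-1/2})$.

Indeed, first compute a minimizer $x^*$ of $\varphi$. If all its coordinates are at most $1/2$, it is optimal, since $f\ge0=f(x^*)$. Suppose $x_v^*>1/2$. For any $z$ with $z_v<1/2$, the segment $[x^*,z]$ contains a point $z'$ with $z'_v=1/2$. There $f(z')=0$ and $\varphi(z')\le\varphi(z)$. So the search can be confined to $\{x_v\ge1/2\}$, where Step 3 with $W=\{v\}$ needs $O(\varepsilon^{-1/2})$ pieces.

## 5. Applications

**I. Nonconvex constraints.** Suppose that $f$ satisfies the hypotheses of Theorem 1 or Theorem 2. By (2), the set $\{x\in X:f(x)\le0\}$ is the projection of the complementary convex set

$$\{(x,t,v):\ x\in X,\ t\in[0,1]^k,\ g(x,t)\le v\}\setminus\{(x,t,v):\ v>M|t|^2\}.$$

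The removed convex set involves $k+1$ variables, against $n+1$ in Thach's theorem. Moreover, a point of the first set that violates $v\le M|t|^2$ by $\varepsilon$ has $f(x)\le\varepsilon$. So a convex program with the additional constraint $f\le0$ becomes a problem of type $(R)$ in [1] of rank at most $k+1$, and feasibility tolerances carry over unchanged.

**II. The linear rank property.** Example 2 shows that auxiliary variables are needed on a fixed bounded set. For smooth concave functions they can be dispensed with if the same exponent holds on all balls. The exponent then determines the rank exactly.

THEOREM 5. *Let $f$ be concave on $H$ with Lipschitz gradient, and let $k\ge0$ be an integer. The following are equivalent:*

*(i) $f(x)=\langle c,x\rangle+\psi(\Lambda x)$, with $\Lambda:H\to R^k$ continuous linear and $\psi:R^k\to R$ concave;*

*(ii) on every closed ball, $Q(f,\varepsilon)=O(\varepsilon^{-k/2})$;*

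*(iii) on every closed ball, $Q(f,\varepsilon)=o(\varepsilon^{-(k+1)/2})$.*

*Proof.* By (5), (i) implies (ii), and (ii) clearly implies (iii). If $\nabla f(H)$ lies in an affine subspace of dimension at most $k$, then (i) holds. So if (i) fails, there are $k+2$ points with affinely independent gradients. Let $E$ be a finite-dimensional subspace containing these points and their gradients, and let $h=-f|_E$.

The range of $\nabla h$ is contained in $\operatorname{dom}h^*$ and contains its relative interior [14, Theorems 23.4 and 23.5]. Hence it contains a simplex of dimension $k+1$. This simplex is covered by the compact images under $\nabla h$ of countably many balls. One of these images meets the simplex in positive $(k+1)$-dimensional volume.

That image contains at least $c'\rho^{-(k+1)}$ points at mutual distance at least $\rho$, for some $c'>0$ and all small $\rho$. Since $\nabla h$ is the orthogonal projection of $-\nabla f$ onto $E$, the same is true of the gradients of $f$ on that ball. After scaling $f$, Proposition 4 contradicts (iii). ∎

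**III. Independent blocks.** The number of negative eigenvalues of a quadratic form adds up over independent blocks of variables. The number $\nu$ does not.

PROPOSITION 5. *Let $f_1$ and $f_2$ be weakly convex with $N(f_i,\varepsilon)=O(\varepsilon^{-s})$. Then $F(x,y)=f_1(x)+f_2(y)$ has $\nu(F)\le k$ for every integer $k>27s$.*

*Proof.* Normalize both functions, scaling their values by a common factor. Repeat the proof of Theorem 1 with $\varepsilon_j=a^{-(3/2)^j}$ for $j\ge1$. Take the odd labels from decompositions of $f_1$ and the even labels from decompositions of $f_2$. Apply Proposition 2 to each function separately, and add the two majorants.

If two points share their first $j\ge2$ labels, the error of this majorant is at most $4\sqrt{\varepsilon_{j-1}}$. In any case it is at most $4$. Since $\sum_{i\le j+1}(3/2)^i\le\frac{27}{4}(3/2)^{j-1}$, we have

$$\sqrt{\varepsilon_{j-1}}\;\ell_{j+1}^{-2}\le a^{\,2j+2-\frac12(1-27s/k)(3/2)^{j-1}} .$$

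The right side is bounded in $j$ when $k>27s$. Proposition 1(ii) completes the proof. ∎

EXAMPLE 3. For $s=1$, the function $f$ of Theorem 3(i) needs at least $16$ nonconvex variables. The sum $f(x)+f(y)$ of two independent copies needs at most $28$.

## Appendix

The following is the known lower bound for deterministic online bidding (see [15]). The doubling of exponents in Theorem 1 is the matching strategy. Doubling is used in a similar way to make clusterings nested [16], and the constant 4 also occurs in that setting [17].

LEMMA. *Suppose that for every $J$ there are integers $i_j\ge j$ $(j=1,\dots,J)$ such that, for each $j\le J$, the elements of the set $\{i_1,\dots,i_j\}$ have sum at most $\kappa j$. Then $\kappa\ge4$.*

*Proof.* Since $i_j\le\kappa j$, a diagonal argument gives an infinite sequence with the same property. Put $a_0=0$, $a_{n+1}=i_{a_n+1}$ and $S_n=a_1+\dots+a_n$. The $a_n$ increase strictly, and $a_1,\dots,a_{n+1}$ all belong to $\{i_1,\dots,i_{a_n+1}\}$. Hence

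$$S_{n+1}\le\kappa(a_n+1)=\kappa(S_n-S_{n-1}+1).$$

Divide by $S_n$, which tends to infinity. The number $r=\limsup S_{n+1}/S_n$ is finite, is at least $1$, and satisfies $r\le\kappa(1-1/r)$. Therefore $r>1$ and $\kappa\ge r^2/(r-1)\ge4$. ∎
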